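# Efficient Forecasting of a Rough Covariance Matrix with High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction formulas for covariance take the latent covariance path as their input, but actual forecasts must be computed from returns. We determine the cost of this gap when the spot covariance is driven by a Volterra process with Hurst index $H<1/2$ and prices have drift, leverage and finitely many jumps. The best forecast based on $n$ returns differs from that of an oracle who knows the whole past by an error of exact order $n^{-1/(4H+2)}$. This rate improves as the covariance becomes rougher, while the rate of spot estimation deteriorates. We find the limit law of the error and the exact constant in the excess risk. We construct a one-sided threshold kernel forecast that is asymptotically equivalent to the best forecast. For arbitrary covariance dynamics without leverage, we also bound the product of the forecasting error and the spot error from below at order $n^{-1/2}$. As an application, we show that forecasts built in the usual way from daily realized covariances have an excess risk that does not vanish.

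***Keywords:*** high-frequency data; covariance forecasting; kernel estimation; rough volatility; efficiency

MSC: 62M20, 62G20, 60G22.

## 1 Introduction

Portfolio choice and risk management require forecasts of covariance, and this is a main reason for measuring its current value. Mustafayeva and Wang (2019) prove central limit theorems for kernel estimators of the spot covariance matrix. They also report a simulation in which forecasts improve when a kernel estimator replaces realized covariance. Their finding raises two questions. How accurate can a forecast from high-frequency returns be? Is there a kernel that achieves this accuracy? We answer both for rough covariance processes.

Two lines of research bear on these questions. The first concerns filtering. Nelson and Foster (1994) and Nelson (1996) find optimal ARCH filters for diffusion models. Foster and Nelson (1996), Kristensen (2010) and Figueroa-López and Li (2020) study kernel estimators, among which the exponential kernel is best for diffusive volatility. When volatility has regularity $H$, kernel estimators converge at rate $n^{-H/(2H+1)}$, which is very slow for the small values of $H$ found in data. Afterman et al. (2022) compute small-noise filtering errors for linear fractional systems. The target in all this work is the present value of the hidden process.

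The second line concerns prediction. The heterogeneous autoregression of Corsi (2009) and its vector version (VHAR; Chiriac and Voev, 2011) regress on daily realized measures. Andersen et al. (2004) compute the loss from using realized measures in a class of Markov models. Gatheral et al. (2018) forecast rough volatility with the formula of Nuzman and Poor (2000), which assumes that the path is observed. Bibinger et al. (2025) model daily realized volatilities directly by a multivariate fractional Brownian motion, and Bennedsen et al. (2026) examine empirically how roughness and measurement error interact. To our knowledge, even the order of the error caused by not observing a rough path has not been determined.

We make three contributions. First, we construct a kernel forecast whose distance from the oracle forecast, multiplied by $n^{1/(4H+2)}$, is asymptotically centred normal *conditionally on all the returns*. Second, we deduce that no other function of the returns does better, and we obtain the exact excess risk. For $H=0.1$ the forecasting rate is $n^{-5/12}$, against $n^{-1/12}$ for the spot covariance. The same exponent $1/(4H+2)$ occurs in the different problem of estimating $H$ (Chong et al., 2024). Third, we show that the trade-off between these two rates is a general one: it follows from a finite-sample inequality that requires no model for the covariance.

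The optimal kernel comes from a Wiener–Hopf factorization. The underlying quadratic problem is that of tracking a step under an energy penalty, which Chen et al. (2003) solved for rational systems. The factor we need is known from the fluctuation theory of stable processes (Darling, 1956; Kwaśnicki et al., 2013). Our main task is to prove that this linear calculation governs the nonlinear problem. We do so by shifting the hidden Brownian motion while holding the observed returns fixed, and by controlling the bias that accumulates over the distant past.

Section 2.1 introduces the model and the forecast, and Section 2.2 gives its asymptotic properties. Section 3 treats arbitrary covariance dynamics. Section 4 applies the results to VHAR forecasts, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Kernel Covariance Forecasting

### 2.1 Theoretical Setup and the Kernel Forecast

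Fix $H\in(0,1/2)$ and put
$$\alpha=H+\tfrac12,\qquad \kappa(x)=\frac{x^{\alpha-1}}{\Gamma(\alpha)},\qquad w(x)=\frac{x^{-\alpha}}{\Gamma(1-\alpha)},$$
so that $\kappa*w=1$. Let $(B,W)$ be a standard multidimensional Brownian motion with respect to a filtration $(\mathcal F_t)$. The $d$-dimensional log-price $X$ and the $p$-dimensional factor $V$ satisfy
$$X(t)=\int_0^t\mu\,ds+\int_0^t\Sigma^{1/2}dW+J(t),\qquad \Sigma(t)=S(V(t)),\tag{1}$$
$$V(t)=v_0(t)+\int_0^t\kappa(t-s)\,dZ(s),\qquad Z(t)=\int_0^t(b\,ds+a\,dB+c\,dW).\tag{2}$$
Here $J$ is a jump process and $c$ produces leverage. The link $S$ has a left inverse $g$, that is, $g(S(v))=v$.

We observe $X$ at $t_i=i\delta$, where $\delta=T/n$. Write $\Delta_iX=X(t_i)-X(t_{i-1})$ and $\mathcal G_n=\sigma(\Delta_1X,\dots,\Delta_nX)$. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices.

The target is a square-integrable vector $F$, for example the entries of $\int_T^{T+\tau}\Sigma\,ds$. The *oracle forecast* is $M=E[F\mid\mathcal F_T]$. The excess risk of the best forecast from returns is
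$$\mathcal R_n=\min_{f\ \mathcal G_n\text{-measurable}}E|F-f|^2-E|F-M|^2=E\operatorname{tr}\operatorname{Var}(M\mid\mathcal G_n).\tag{3}$$

As in El Euch and Rosenbaum (2018), the state variable is a forward curve:
$$\xi(u)=\int_0^T\kappa(T+u-s)\,dZ(s),\qquad 0\le u\le\tau .$$
Let $\omega(u,x)=\kappa(u)w(x)\,u/(u+x)$ be the weight of Nuzman and Poor (2000). Euler's hypergeometric integral gives $(\kappa*\omega(u,\cdot))(y)=\kappa(u+y)$, and $\int_0^\infty\omega(u,x)dx=1$. By the stochastic Fubini theorem,
$$\xi(u)=\int_0^T\omega(u,x)\,(V-v_0)(T-x)\,dx,\qquad u>0.\tag{4}$$
So $\xi(u)$ is a kernel-weighted integral of the latent path. The weight is not square integrable at $x=0$, and the $\sqrt n$ theory for a fixed bandwidth does not apply.

We replace the singular part of the weight using two kernels. Define
$$\Psi(z)=\exp\Big\{\frac1\pi\int_0^\infty\frac{z\log(1+y^{2\alpha})}{z^2+y^2}dy\Big\},\qquad \nu(r)=\frac{\sin\pi\alpha}{\pi}\,\frac{\Psi(r)}{1+2r^{2\alpha}\cos\pi\alpha+r^{4\alpha}},$$
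$$K(x)=\int_0^\infty e^{-rx}r^{\alpha-1}\nu(r)\,dr,\qquad L(x)=\int_0^\infty e^{-rx}r^{2\alpha-1}\nu(r)\,dr.\tag{5}$$
Both are positive mixtures of exponential kernels. The score and Fisher information of the family $N(0,S(v))$ are
$$\mathsf s_j(v,z)=\tfrac12\operatorname{tr}\big[S^{-1}(\partial_jS)S^{-1}(zz^\top-S)\big],\qquad \mathcal I_{jl}(v)=\tfrac12\operatorname{tr}\big[S^{-1}(\partial_jS)S^{-1}\partial_lS\big].$$
Functions of a matrix $Q\mathcal I$, with $Q$ and $\mathcal I$ positive definite, are defined by diagonalization. The tuning parameters are
$$h=\delta^{1/(2H+1)},\qquad \lambda=\delta\lceil (h/\delta)\log n\rceil,\qquad k=\lceil\delta^{-H/4}\rceil,\qquad \ell=k\delta .$$
Following Mancini (2009), we truncate the returns: $R_i=\Delta_iX\,1\{|\Delta_iX|^2\le\delta k^{1/4}\}$. The forecast is built in three steps.

*The distant past.* Split the sample into blocks of $k$ returns, and let $\widehat\Sigma_j=\ell^{-1}\sum R_iR_i^\top$, summed over block $j$. If $g$ is affine, let $Y(s)=g(\widehat\Sigma_j)$ for $s$ in block $j$. Otherwise let $Y$ be the bias-corrected version in (24) below.

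*Pilot estimates.* Put
$$\widehat V=g\Big(\lambda^{-1}\!\!\sum_{T-2\lambda<t_i\le T-\lambda}\!\!R_iR_i^\top\Big),\qquad \widehat Z(t)=\delta^{-1/2}\int_0^tK\Big(\frac{t-s}h\Big)(Y-v_0)(s)\,ds .$$
Let $\widehat\Upsilon$ be the realized covariance per unit time of $(\widehat Z,X)$ over $\lceil h^{-1/4}\rceil$ consecutive steps of length $\delta\lceil\sqrt h/\delta\rceil$, ending at $T-2\lambda$. Set
$$\widehat\beta=\widehat\Upsilon_{ZX}\widehat\Upsilon_{XX}^{-1},\qquad \widehat Q=\widehat\Upsilon_{ZZ}-\widehat\beta\,\widehat\Upsilon_{XZ},\qquad \widehat\Lambda=\big(\widehat Q\,\mathcal I(\widehat V)\big)^{1/(2\alpha)} .$$

*The recent past.* With $x_i=(T-t_{i-1})/h$, let
$$\widehat\zeta=\sum_{t_i>T-\lambda}\Big\{\sqrt\delta\,\widehat\Lambda^\alpha K(\widehat\Lambda x_i)\,\mathcal I(\widehat V)^{-1}\mathsf s\big(\widehat V,R_i/\sqrt\delta\big)+L(\widehat\Lambda x_i)\,\widehat\beta R_i\Big\}.\tag{6}$$
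The first term is a centred kernel covariance estimator with matrix bandwidth $h\widehat\Lambda^{-1}$. The second is a leverage correction in the spirit of Nelson and Foster (1994).

Let $\widetilde V=Y$ on $[0,T-\lambda]$ and $\widetilde V=\widehat V$ on $(T-\lambda,T]$. Our estimator of the forward curve is
$$\widehat\xi(u)=\int_0^T\omega(u,x)\,(\widetilde V-v_0)(T-x)\,dx+\kappa(u+\lambda)\,\widehat\zeta,\tag{7}$$
extended to $u=0$ by continuity. We set $\widehat V$ or $\widehat\zeta$ to zero when its formula is undefined. When $M=\Phi(\xi)$, the *kernel forecast* is $\widehat M=\Phi(\widehat\xi)$.

### 2.2 Asymptotic Properties of the Kernel Forecast

**Assumption 1.** The processes $\mu,b,a,c,\Sigma$ are progressively measurable and bounded in every $L^q$, $q<\infty$, uniformly on $[0,T]$. As $t\uparrow T$, $(a,c)(t)\to(a,c)(T)$ in probability. The function $v_0$ is deterministic and continuous, with $|v_0'(t)|\le Ct^{H-1}$. The process $J$ is adapted, càdlàg and piecewise constant, with $J(0)=0$. Its number of jumps in $[0,T]$ has all moments, and it does not jump at $T$, almost surely.

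No Markov structure or independence is imposed here. The jumps may have any size and may depend on everything else.

**Assumption 2.** The map $S$ is continuous on $\mathbb R^p$. On an open set $\mathcal U$ it is smooth and positive definite. One of the following holds.

(a) The left inverse $g$ is affine.

(b) We have $\mathcal U=\mathbb R^p$, $g$ is smooth on the positive definite matrices, and for each $m\ge0$ there is a $C$ such that
$$|\partial^mS(v)|+|S(v)^{-1}|\le Ce^{C|v|},\qquad |\partial^mg(\Sigma)|\le C(|\Sigma|+|\Sigma^{-1}|)^C .$$
Moreover $V(t)=v_1(t)+\int_0^tG(t-s)\,d(B,W)(s)$. Here $v_1$ satisfies the conditions on $v_0$, and $G$ is deterministic with $|G(x)|+x|G'(x)|\le Cx^{H-1/2}$.

Case (a) contains the rough Heston model and matrix models in which $\Sigma$ itself solves (2). Case (b) contains the rough Bergomi model of Bayer et al. (2016). It also contains matrix-exponential and log-Cholesky models with constant $a,c$ and drift affine in $V$. In both cases $\mathcal I$ is positive definite on $\mathcal U$, because $S$ has a smooth left inverse.

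**Assumption 3.** We have $M=\Phi(\xi)$ for a map $\Phi$ on $C([0,\tau];\mathbb R^p)$. There are matrix-valued functions $\Phi'_x$ and a nondecreasing function $\gamma$ such that, whenever $\|x\|_\infty,\|y\|_\infty\le\rho$,
$$\|\Phi_x'\|_{L^2}\le\gamma(\rho),\qquad\Big|\Phi(y)-\Phi(x)-\int_0^\tau\Phi_x'\,(y-x)\,du\Big|\le\gamma(\rho)\|y-x\|_{L^2}^2 .$$
The variable $\gamma(\|\xi\|_\infty)$ has all moments.

To check this for integrated covariance, suppose $b=b_0+b_1V$. The conditional mean $m(u)=E[V(T+u)\mid\mathcal F_T]$ solves $m=v_0(T+\cdot)+\xi+\kappa*(b_0+b_1m)$. It is therefore affine in $\xi$, and continuous in both norms. If $S$ is affine, so is $\Phi$. In the Gaussian examples, $\Phi=\int_0^\tau ES(m(u)+N_u)\,du$ with centred Gaussian vectors $N_u$, and we can take $\gamma(\rho)=Ce^{C\rho}$.

Let $Q=a(T)a(T)^\top$. This is the covariance rate of the factor shocks that are orthogonal to prices. Let $\Omega_0$ be the event that $V(T)\in\mathcal U$ and $Q$ is positive definite. On $\Omega_0$ define
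$$\Lambda=\big(Q\,\mathcal I(V(T))\big)^{1/(2H+1)},\qquad \Xi=\frac{\Lambda^{-1}Q}{\sin\big(\pi/(2H+1)\big)},\qquad \Theta=\int_0^\tau\Phi'_\xi(u)\kappa(u)\,du.\tag{8}$$
The matrix $\Xi$ is symmetric and positive definite.

**Theorem 1.** *Let Assumptions 1–3 hold. There are random vectors $e_n$ such that, on $\Omega_0$,*
$$h^{-1/2}(\xi-\widehat\xi)=\kappa(\cdot)\,e_n+o_p(1)\quad\text{in }L^2(0,\tau),\tag{9}$$
*and the conditional law of $e_n$ given $\mathcal G_n$ converges weakly, in probability, to $N(0,\Xi)$. In the same sense, on $\Omega_0$,*
$$\operatorname{Law}\Big(\delta^{-1/(4H+2)}(M-\widehat M)\ \Big|\ \mathcal G_n\Big)\to N\big(0,\Theta\,\Xi\,\Theta^\top\big).\tag{10}$$

*Proof.* We first reduce the error to a martingale over a short window before $T$. We then approximate the returns in this window in total variation, and identify the conditional law by a change of measure. The details are in Appendix A. ∎

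By (9), the returns determine the whole forward curve, to first order, up to a single $p$-dimensional shock. Since (10) is conditional on all the data, it also yields optimality.

**Theorem 2.** *Let Assumptions 1–3 hold. On $\Omega_0$,*
$$\widehat M-E[F\mid\mathcal G_n]=o_p\big(\delta^{1/(4H+2)}\big),\qquad \delta^{-1/(2H+1)}\operatorname{Var}(M\mid\mathcal G_n)\to\Theta\,\Xi\,\Theta^\top\ \text{ in }L^1 .$$
*If $P(\Omega_0\cap\{\Theta\ne0\})>0$, then $\mathcal R_n$ has exact order $n^{-1/(2H+1)}$. If $P(\Omega_0)=1$, then*
$$\lim_{n\to\infty}\frac{\mathcal R_n}{\delta^{1/(2H+1)}}=\frac{E\operatorname{tr}\big[\Theta\,\big(Q\,\mathcal I(V(T))\big)^{-1/(2H+1)}Q\,\Theta^\top\big]}{\sin\big(\pi/(2H+1)\big)} .\tag{11}$$

*Proof.* See Appendix B. ∎

The price drift and the jumps do not appear in (11). Leverage lowers the constant, since only the orthogonal part $Q$ of the factor shocks enters.

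**Remark: the univariate case.** Take $\Sigma=e^V$ and a scalar target, so that $\mathcal I=1/2$. Then $\operatorname{Var}(M\mid\mathcal G_n)$ is asymptotically $\Theta^2Q\,d_n$, where
$$d_n=\frac{(2\delta/Q)^{1/(2H+1)}}{\sin(\pi/(2H+1))}.$$
This is what the oracle would lose by missing the last $d_n$ time units of $B$. For $H=0.1$, halving the distance to the oracle takes about $5.3$ times as many observations. Halving the error of a kernel spot estimator takes $4096$ times as many.

## 3 General Case: Forecasting versus Spot Estimation

The forecasting exponent $1/(4H+2)$ and the spot exponent $H/(2H+1)$ add up to $1/2$. We now show that no covariance dynamics without leverage gives a larger sum.

In this section we drop (2) and Assumptions 1–3. Let $(\mathcal H_t)$ be a filtration independent of $W$, let $\Sigma$ be adapted to it, and let $X=\int\Sigma^{1/2}dW$. We assume only that the matrices $\bar\Sigma_i=\delta^{-1}\int_{t_{i-1}}^{t_i}\Sigma\,ds$ are finite and positive definite.

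Let $F$ be real, square integrable and $\mathcal H_\infty$-measurable, and put $M_i=E[F\mid\mathcal H_{t_i}]$. Write $\|\cdot\|_q$ for the norm of $L^q(P)$. Let $\varrho(A,A')=|\log(A^{-1/2}A'A^{-1/2})|$ be the affine-invariant metric on positive definite matrices.

**Theorem 3.** *For every $n$, and for all forecasts $f_i$ and positive definite estimators $\widetilde\Sigma_i$ based on the first $i-1$ returns,*
$$\frac1n\sum_{i=1}^n\|M_i-f_i\|_4^2\,\big\|\varrho(\bar\Sigma_i,\widetilde\Sigma_i)\big\|_4^2\ \ge\ \frac{\operatorname{Var}(E[F\mid\mathcal G_n])}{2n}.\tag{12}$$

*Proof.* See Appendix C. ∎

The variance on the right converges to $\operatorname{Var}(E[F\mid X(t),t\le T])$, which is positive whenever prices have any predictive value. In that case the two errors cannot both be $o(n^{-1/4})$ uniformly in time.

## 4 Applications: Forecasts from Daily Realized Measures

A VHAR forecast combines the Cholesky factors of finitely many daily realized covariances. The variant of Mustafayeva and Wang (2019) uses kernel covariance estimators in their place. With truncated returns and fixed bandwidths, both are functions of a vector
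$$U_n=\Big(\sum_i\phi_l(t_{i-1})R_iR_i^\top\Big)_{l\le l_0},\qquad\text{with limit}\quad U=\Big(\int_0^T\phi_l\,\Sigma\,ds\Big)_{l\le l_0},$$
where the weights $\phi_l$ have bounded variation.

**Corollary 1.** *Let Assumptions 1–3 hold with $P(\Omega_0\cap\{\Theta\neq0\})>0$. Let $f$ be measurable, and locally Lipschitz on an open set that contains $U$ almost surely. Then*
$$\liminf_n E|F-f(U_n)|^2>E|F-M|^2 .$$

*Proof.* We have $U_n-U=O_p(\sqrt\delta)$: the martingale and drift errors have this order, and each jump contributes $O_p(\delta k^{1/4})$. Suppose that $M=f(U)$ almost surely. Then $M-f(U_n)=o_p(\sqrt h)$, so the conditional laws in (10) approach point masses, a contradiction. Hence, by Fatou's lemma, $\liminf E|M-f(U_n)|^2\ge E|M-f(U)|^2>0$. ∎

Faster sampling therefore cannot remove the excess risk of either specification. The efficient forecast combines the power-law weight (4) with a bandwidth that shrinks at the forecast origin.

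## 5 Concluding Remarks

We have found the rate, the limit law and the exact excess risk of the best covariance forecast from high-frequency returns in rough Volterra models. An explicit kernel forecast is asymptotically equivalent to it. Roughness slows the estimation of the present covariance and speeds up the recovery of the oracle forecast.

The results isolate the cost of not observing the covariance. We take $H$, $v_0$, $S$ and $\Phi$ as known, and also $G$ in case (b). Parameter estimation, microstructure noise and finite-sample performance are not treated.

## Appendix A. Proof of Theorem 1

### A.1 Notation

Constants $C$ may change from line to line, and $I_i=(t_{i-1},t_i]$. We use
$$h^\alpha=\sqrt\delta,\qquad \delta/h=h^{2H},\qquad \lambda^\alpha+h\lambda^{-1/2}=o(\sqrt h),\qquad \ell=o(h).$$
The Burkholder–Davis–Gundy inequality gives $\|\int\phi\,dZ\|_q\le C\|\phi\|_{L^2}$ for deterministic $\phi$. Hence $\|V(t)-V(s)\|_q\le C|t-s|^H$, and $V$ and $\xi$ have continuous versions. We also use a consequence of Lenglart's inequality: a martingale tends to zero in probability on any event on which its predictable variation does.

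Call a random variable *observable* if it is a limit in probability of $\mathcal G_n$-measurable variables. Each $X(t)$ is observable, and the class is closed under continuous maps and limits in probability. So every measurable function of the path of $X$ is observable. Quadratic variation determines $\Sigma$, and hence $V$, $Z$ and $\xi$. It follows that $1_{\Omega_0}$ is observable, as are $Q,|a(T)|,|c(T)|,\Xi,\Theta$ on $\Omega_0$.

It suffices to work on events of the form
$$\Omega_1=\{V(T)\in\operatorname{int}\mathcal K,\ |a(T)|+|c(T)|+|Q^{-1}|<C_1\},$$
with $\mathcal K\subset\mathcal U$ compact and $P(\Omega_1)>0$. These events are observable and exhaust $\Omega_0$. Unless stated otherwise, orders in probability refer to $\Omega_1$.

Choose a smooth, symmetric and uniformly positive definite function $\bar\sigma$, bounded together with all its derivatives, that equals $S^{1/2}$ near $\mathcal K$. Let $\bar S=\bar\sigma^2$, and let $\bar p(v,z)$ and $\bar{\mathsf s}(v,z)$ be the density and score of $N(0,\bar S(v))$. Put
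$$d\bar X=\mu\,dt+\bar\sigma(V)\,dW,\qquad z_i=\Delta_i\bar X/\sqrt\delta .$$
On $\Omega_1$, outside an event of vanishing probability, $R_i=\Delta_iX=\sqrt\delta z_i$ for all $t_i>T-\lambda$.

### A.2 Expansion of the error

Define
$$\zeta=\int_0^\lambda w(x)\{V(T-x)-\widehat V\}\,dx,\qquad e_n=h^{-1/2}(\zeta-\widehat\zeta).$$
By Lemma 3, the pilots are $\mathcal F_{T-\lambda}$-measurable and consistent, and $\widehat V-V(T)=O_p(\lambda^H)$.

*Step 1: linearization.* Itô's formula gives
$$z_iz_i^\top=\delta^{-1}\int_{I_i}\bar S(V)\,ds+\varepsilon_i+O_{L^q}(\sqrt\delta),$$
where the $\varepsilon_i$ are martingale differences with bounded moments. We can write $\mathcal I(v)^{-1}\mathsf s(v,z)=P_v(zz^\top-S(v))$, where $P_v$ is a linear left inverse of the derivative of $S$ at $v$. By Taylor's formula,
$$\mathcal I(\widehat V)^{-1}\mathsf s(\widehat V,z_i)=\delta^{-1}\int_{I_i}(V-\widehat V)\,ds+P_{\widehat V}\varepsilon_i+\text{remainder}.$$
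The remainder is bounded by a common $O_p(1)$ factor times $\delta^{-1}\int_{I_i}|V-\widehat V|^2ds+O_{L^q}(\sqrt\delta)$. Since $K\le Cw$, its contribution to (6) is $O_p(\lambda^{1-\alpha}\lambda^{2H})=O_p(\lambda^\alpha)$.

The kernels $K$ and $L$ are bounded and monotone. Replacing $x_i$ by $(T-s)/h$ inside the integrals of $V-\widehat V$ and of $d\bar X$ therefore costs $O_p(\sqrt\delta)$.

*Step 2: the signal.* The part of $\zeta-\widehat\zeta$ that involves $V-\widehat V$ is now $\int_0^\lambda D(x)\{V(T-x)-\widehat V\}dx$, where
$$D(x)=\delta^{-1/2}\widehat\Lambda^\alpha\,(w-K)(\widehat\Lambda x/h).$$
Lemma 1 gives
$$(\kappa*D)(y)=L(\widehat\Lambda y/h),\qquad |D(x)|\le O_p(1)\,hx^{-\alpha-1},\qquad \int_0^\lambda D=-\int_\lambda^\infty D=O_p(h\lambda^{-\alpha}).$$
For $s\ge T-\lambda$, write $V(s)=V^\circ(s)+\int_{T-\lambda}^s\kappa(s-r)dZ(r)$. By the stochastic Fubini theorem, the second summand contributes $\int_{T-\lambda}^TL(\widehat\Lambda(T-r)/h)\,dZ(r)$.

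For the first summand, $\|V^\circ(T-x)-V^\circ(T)\|_2\le Cx\lambda^{H-1}$ when $x\le\lambda$. This follows by differentiating $\kappa$ if $x\le\lambda/2$, and from the Hölder bound otherwise. Also $V^\circ(T)-\widehat V=O_p(\lambda^H)$. So $V^\circ-\widehat V$ contributes $O_p(h\lambda^{-1/2})$.

Finally,
$$dZ-\widehat\beta\,d\bar X=a\,dB+(c-\widehat\beta\bar\sigma(V))\,dW+(b-\widehat\beta\mu)\,dt.$$
Integrated against $L(\widehat\Lambda(T-\cdot)/h)$, the drift gives $O_p(\lambda)$. The $dW$ term has quadratic variation $o_p(h)$, because $L\in L^2$ and $\widehat\beta\to c(T)\Sigma(T)^{-1/2}$. Thus
$$e_n=h^{-1/2}\!\int_{T-\lambda}^T\!L\Big(\widehat\Lambda\frac{T-s}h\Big)a\,dB-h^H\!\!\sum_{t_i>T-\lambda}\!\!\widehat\Lambda^\alpha K(\widehat\Lambda x_i)P_{\widehat V}\varepsilon_i+o_p(1).\tag{13}$$
In particular $e_n=O_p(1)$. Since $\int_0^\lambda w(x)|V(T-x)-\widehat V|dx=O_p(\sqrt\lambda)$, we also get $\widehat\zeta=O_p(\sqrt\lambda)$.

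*Step 3: the forward curve.* By (4) and (7),
$$\begin{aligned}(\xi-\widehat\xi)(u)-\sqrt h\,\kappa(u)e_n={}&\int_\lambda^T\omega(u,x)(V-Y)(T-x)\,dx\\&-\kappa(u)\int_0^\lambda\frac{x\,w(x)}{u+x}\{V(T-x)-\widehat V\}\,dx+\{\kappa(u)-\kappa(u+\lambda)\}\widehat\zeta .\end{aligned}$$
By Lemma 2, the expected squared $L^2$ norm of the first term is at most $C\delta\int_\lambda^\infty w^2=Ch(h/\lambda)^{2H}=o(h)$. The functions $\kappa(u)\min(1,\lambda/u)$ and $\kappa(u)-\kappa(u+\lambda)$ have $L^2$ norms $O(\lambda^H)$. The other two terms are therefore $O_p(\lambda^\alpha)$. This proves (9).

We also need $\|\widehat\xi\|_\infty=O_p(1)$. Since $|\partial_x\omega(u,x)|\le x^{-2}$, integration by parts bounds the first term above, uniformly in $u$, by
$$\int_\lambda^\infty y^{-2}\Big|\int_\lambda^{y\wedge T}(V-Y)(T-x)dx\Big|\,dy=O_p\big(\sqrt{\delta/\lambda}\big).$$
The rest of $\xi-\widehat\xi$ is at most $\sup_s|V(s)-\widehat V|+\kappa(\lambda)|\widehat\zeta|=O_p(1)$. Assumption 3 now yields
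$$h^{-1/2}(M-\widehat M)=\Theta e_n+o_p(1).\tag{14}$$

### A.3 Conditional asymptotic normality

Fix $A>0$. Let $t_*=T-\delta\lceil Ah/\delta\rceil$ and $A_n=(T-t_*)/h$. A star on $a,c,Q,\mathcal I,\Lambda$ means evaluation at $t_*$ in place of $T$. Put
$$E_n=\{V(t_*)\in\mathcal K,\ |a_*|+|c_*|+|Q_*^{-1}|\le C_1\}\in\mathcal F_{t_*},$$
so that $P(\Omega_1\setminus E_n)\to0$. In Steps 1 and 2 we replace $P$ by $P(\cdot\mid E_n)$. This preserves the moment bounds and the Brownian property after $t_*$. The indices $i,j$ range over the $O(h^{-2H})$ returns after $t_*$.

*Step 1: a model in which leverage acts through the observed returns.* Define
$$\begin{aligned}v_i={}&v_0(t_{i-1})+\int_0^{t_*}\kappa(t_{i-1}-s)\,dZ+\int_{t_*}^{t_{i-1}}\kappa(t_{i-1}-s)\,a_*\,dB\\&+\sum_{j<i}\kappa(t_{i-1}-t_{j-1})\,c_*\,\bar\sigma(V(t_*))^{-1}\sqrt\delta\,z_j .\end{aligned}$$
Compare $v_i$ with $V(t_{i-1})$ in $L^2$. The drifts contribute $O(h^\alpha)$, freezing $a,c,\bar\sigma$ contributes $o(h^H)$, and discretizing $\kappa$ contributes $O(\delta^H)$. Hence
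$$\max_i\|v_i-V(t_{i-1})\|_2=o(h^H).\tag{15}$$

Let $\mathcal B_t=\mathcal F_t\vee\sigma(B(s),s\le T)$. The process $W$ remains a Brownian motion in this filtration. Let $P^*$ be the law that agrees with $P$ on $\mathcal B_{t_*}$, and under which $z_i$ is $N(0,\bar S(v_i))$ given $\mathcal B_{t_*}$ and the earlier $z_j$. We claim that
$$\|P-P^*\|_{TV}\to0\quad\text{for the joint law of }\mathcal B_{t_*}\text{ and }(z_i).\tag{16}$$

Let $\mathfrak h$ be the Hellinger distance, that is, the $L^2$ distance between square roots of densities. We iterate the freezing device of Fournier and Printems (2010). Fix $i$, put $\tau_m=t_i-2^{-m}\delta$ for $m\ge0$, and let
$$z^{(m)}=\delta^{-1/2}\big\{\bar X(\tau_m)-\bar X(t_{i-1})+\bar\sigma(V(\tau_m))(W(t_i)-W(\tau_m))\big\}.$$
Given $\mathcal B_{\tau_{m+1}}$, both $z^{(m)}$ and $z^{(m+1)}$ are Gaussian. Their covariances are $2^{-m-1}\bar S(V(\tau_m))$ and $2^{-m-1}\bar S(V(\tau_{m+1}))$. Their means differ by at most $C2^{-m/2}(2^{-m}\delta)^H$ in $L^2$. The Hellinger distance between these conditional laws thus has $L^2$ norm at most $C(2^{-m}\delta)^H$. By joint convexity of $\mathfrak h^2$, the same bound holds for the laws given $\mathcal B_{t_{i-1}}$.

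The bounds are summable in $m$, and $z^{(m)}\to z_i$. So the law of $z_i$ given $\mathcal B_{t_{i-1}}$ is at distance $O_{L^2}(\delta^H)$ from that of $z^{(0)}$, which is $N(0,\bar S(V(t_{i-1})))$. By (15) and convexity again,
$$E\,\mathfrak h^2\Big(\operatorname{Law}(z_i\mid\mathcal B_{t_*},z_j,j<i),\,N(0,\bar S(v_i))\Big)=o(h^{2H})$$
uniformly in $i$. The sum over $i$ tends to zero, and Lemma 4 gives (16).

*Step 2: shifting the hidden noise.* For $0\le x\le A_n$, let
$$K_A(x)=\Lambda_*^{2\alpha}\int_x^{A_n}\kappa(y-x)L(\Lambda_*y)\,dy,$$
and define
$$e_{n,A}=h^{-1/2}\!\int_{t_*}^T\!L\Big(\Lambda_*\frac{T-s}h\Big)a_*\,dB-h^H\sum_iK_A(x_i)\,\mathcal I_*^{-1}\bar{\mathsf s}(v_i,z_i),$$
$$\Xi_{n,A}=\int_0^{A_n}\big\{L(\Lambda_*x)Q_*L(\Lambda_*x)^\top+K_A(x)\mathcal I_*^{-1}K_A(x)^\top\big\}dx .$$
The matrix $\Xi_{n,A}$ is $\mathcal F_{t_*}$-measurable, bounded and uniformly positive definite. The vector $\bar e=\Xi_{n,A}^{-1/2}e_{n,A}$ is bounded in $L^2(P^*)$.

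Fix $\vartheta\in\mathbb R^p$, and put $\theta=\Xi_{n,A}^{-1/2}\vartheta$ and $\varphi(s)=h^{-1/2}a_*^\top L(\Lambda_*(T-s)/h)^\top\theta$. If we replace $dB$ by $dB-\varphi\,ds$ after $t_*$, keeping all $z_j$ fixed, then $v_i$ decreases by exactly
$$\eta_i=\int_{t_*}^{t_{i-1}}\kappa(t_{i-1}-s)\,a_*\varphi(s)\,ds=h^H\,\mathcal I_*^{-1}K_A(x_i)^\top\theta .$$
The second equality uses $\Lambda_*^{2\alpha}=Q_*\mathcal I_*$. Set
$$\mathcal E=\exp\Big\{\int_{t_*}^T\varphi^\top dB-\frac12\int_{t_*}^T|\varphi|^2ds\Big\}\prod_i\frac{\bar p(v_i-\eta_i,z_i)}{\bar p(v_i,z_i)},\qquad \mathcal D_n=\mathcal F_{t_*}\vee\sigma\big((z_i)_i\big).$$
Under $P^*$, given $\mathcal F_{t_*}$, the pair $(B,z)$ has density $\prod_i\bar p(v_i,z_i)$ with respect to Wiener measure times Lebesgue measure. The Cameron–Martin formula, applied for each fixed $z$, gives
$$E^*[\mathcal E\mid\mathcal D_n]=1.\tag{17}$$
Each ratio in the product has conditional second moment at most $1+C|\eta_i|^2$, and $\sum_i|\eta_i|^2\le C$. Hence $E^*\mathcal E^2\le C$.

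Now expand the logarithms of the ratios. The cubic remainders add up to $O_p(h^H)$. By (15) and (16), the average of $|v_i-V(t_*)|$ tends to zero in $P^*$-probability. The martingale law of large numbers then shows that the quadratic terms add up to $-\frac12\sum_i\eta_i^\top\mathcal I_*\eta_i+o_p(1)$. This is a Riemann sum of mesh $h^{2H}$, so
$$\log\mathcal E=\vartheta^\top\bar e-\tfrac12|\vartheta|^2+o_p(1).\tag{18}$$

Let $\Pi_n$ be the conditional law of $\bar e$ given $\mathcal D_n$ under $P^*$. By (17), (18) and the second moment bound, for every $C_2>0$,
$$\limsup_nE^*\Big|\int\min\big(e^{\vartheta^\top y-|\vartheta|^2/2},C_2\big)\,\Pi_n(dy)-1\Big|\le C/C_2 .$$
The random measures $\Pi_n$ are tight, and any limit in distribution $\Pi$ inherits this bound. Letting $C_2\to\infty$ gives $\int e^{\vartheta^\top y}\Pi(dy)=e^{|\vartheta|^2/2}$ almost surely, simultaneously for all rational $\vartheta$. Therefore $\Pi=N(0,I)$.

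Let $N$ be standard normal. Using (16) to return to $P$, we obtain, for bounded Lipschitz $f$,
$$\sup_{O\in\mathcal D_n}\big|E[\{f(\bar e)-Ef(N)\}1_O]\big|\to0.\tag{19}$$

*Step 3: enlarging the window.* Extend $K_A$ by zero. By Lemma 1(ii) and monotone convergence for each eigenvalue, $K_A\to\Lambda^\alpha K(\Lambda\,\cdot)$ in $L^2$. This holds in probability on $\Omega_1$ as $n\to\infty$ and then $A\to\infty$.

Compare $e_{n,A}$ with (13). By (15), the conditional means of $\bar{\mathsf s}(v_i,z_i)$ given $\mathcal F_{t_{i-1}}$ are $o(h^H)$ in $L^2$, so they contribute $o_p(1)$ to $e_{n,A}$. Up to $o_p(1)$, the remaining difference is a sum of two martingales. Since the pilots and the starred quantities have the same limits, their predictable variations are at most
$$o_p(1)+C\int_A^\infty|L(\Lambda x)|^2dx+C\,\|K_A-\Lambda^\alpha K(\Lambda\,\cdot)\|_{L^2}^2 .$$
Thus $e_n-e_{n,A}\to0$ in probability in the same iterated limit.

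To identify the variance, choose an invertible $\mathsf P$ with $\mathcal I(V(T))^{-1}=\mathsf P\mathsf P^\top$ and $Q=\mathsf P\operatorname{diag}(l_j^{2\alpha})\mathsf P^\top$. Then $\Lambda=\mathsf P\operatorname{diag}(l_j)\mathsf P^{-1}$, and Lemma 1(iii) gives
$$\Xi_{n,A}\to\big(\|L\|_{L^2}^2+\|K\|_{L^2}^2\big)\,\mathsf P\operatorname{diag}(l_j^{2\alpha-1})\mathsf P^\top=\Xi .$$

On $E_n$, outside an event of vanishing probability, the returns after $t_*$ equal $\sqrt\delta z_i$. There, every event of $\mathcal G_n$ coincides with an event of $\mathcal D_n$. Since $\Omega_1$ is observable, (19) implies, under the original probability,
$$\sup_{O\in\mathcal G_n}\big|E[\{f(\Xi^{-1/2}e_n)-Ef(N)\}1_{O\cap\Omega_1}]\big|\to0 .$$
So on $\Omega_1$ the conditional law of $\Xi^{-1/2}e_n$ tends to $N(0,I)$. As $\Xi$ and $\Theta$ are observable, this gives the conditional law of $e_n$, and (14) gives (10). ∎

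## Appendix B. Proof of Theorem 2

We first establish a fourth moment bound. Integration by parts gives
$$\xi(u)=\kappa(u+h)Z(T-h)+\int_0^{T-h}\!\kappa'(T+u-s)Z(s)\,ds+\int_{T-h}^T\!\kappa(T+u-s)\,dZ(s).$$
Define the $\mathcal G_n$-measurable curve $\widetilde\xi$ by dropping the last term and replacing $Z$ by $\widehat Z$. By Lemma 3 and the monotonicity of $\kappa$, we have $\|\xi(u)-\widetilde\xi(u)\|_8\le C\sqrt h\,\kappa(u)$. Since $\kappa\in L^2(0,\tau)$, Minkowski's inequality gives $\big\|\,\|\xi-\widetilde\xi\|_{L^2}\big\|_8\le C\sqrt h$.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal G_n$. By Assumption 3, $\Phi$ is $\gamma(\rho)$-Lipschitz for the $L^2$ norm on $\{\|x\|_\infty\le\rho\}$. The inequalities of Jensen and Hölder yield
$$\|M-E[M\mid\mathcal G_n]\|_4\le\|\Phi(\xi)-\Phi(\xi')\|_4\le4\,\big\|\gamma(\|\xi\|_\infty)\big\|_8\,\big\|\,\|\xi-\widetilde\xi\|_{L^2}\big\|_8\le C\sqrt h.\tag{20}$$

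Hence the conditional laws in (10) have fourth central moments that are bounded in probability. Along a weakly convergent sequence of laws with bounded fourth central moments, means and covariances converge. So on $\Omega_0$, in probability,
$$h^{-1/2}\big(E[M\mid\mathcal G_n]-\widehat M\big)\to0,\qquad h^{-1}\operatorname{Var}(M\mid\mathcal G_n)\to\Theta\,\Xi\,\Theta^\top .$$
The first limit is the asserted equivalence, since $E[M\mid\mathcal G_n]=E[F\mid\mathcal G_n]$. By (20), the second sequence is bounded in $L^2$, so it converges in $L^1$ on $\Omega_0$.

By (3) and (20), $\mathcal R_n\le Ch$. Moreover, $\liminf\mathcal R_n/h\ge E[1_{\Omega_0}\operatorname{tr}\Theta\Xi\Theta^\top]$, and $\mathcal R_n/h$ converges to this value if $P(\Omega_0)=1$. ∎

## Appendix C. Proof of Theorem 3

We apply a Hellinger form of the information inequality (Ibragimov and Has'minskii, 1981) to each revision of the forecast. Let $E_i$ denote expectation given the first $i$ returns, and let $m_i=E_iF$. Since $W$ is independent of $\mathcal H_\infty$, we have $m_i=E_iM_i$ and $m_{i-1}=E_{i-1}M_i$.

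Condition on the first $i-1$ returns and write $m_i-m_{i-1}=\psi(\Delta_iX/\sqrt\delta)$. Given also $\mathcal H_{t_i}$, the argument of $\psi$ has the $N(0,\bar\Sigma_i)$ density, which we call $\pi$. Let $(M_i',\bar\Sigma_i',\pi')$ be a conditionally independent copy of $(M_i,\bar\Sigma_i,\pi)$. Since $E_{i-1}\psi=0$,
$$E_{i-1}\psi^2=E_{i-1}[M_i\psi]=\tfrac12E_{i-1}\Big[(M_i-M_i')\int\psi\,(\pi-\pi')\Big].$$
By the Cauchy–Schwarz inequality, $|\int\psi(\pi-\pi')|\le\mathfrak h(\pi,\pi')\{2\int\psi^2(\pi+\pi')\}^{1/2}$. A second application gives
$$E_{i-1}\psi^2\le E_{i-1}\big[(M_i-M_i')^2\,\mathfrak h^2(\pi,\pi')\big].$$

Let $l_j$ be the logarithms of the eigenvalues of $\bar\Sigma_i^{-1}\bar\Sigma_i'$. Then
$$\mathfrak h^2(\pi,\pi')=2-2\prod_j\cosh(l_j/2)^{-1/2}\le\frac18\sum_jl_j^2=\frac18\varrho(\bar\Sigma_i,\bar\Sigma_i')^2 .$$
Take expectations, and use the triangle inequality through $f_i$ and through $\widetilde\Sigma_i$. This gives
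$$E(m_i-m_{i-1})^2\le2\,\|M_i-f_i\|_4^2\,\|\varrho(\bar\Sigma_i,\widetilde\Sigma_i)\|_4^2 .$$
The left sides add up to $\operatorname{Var}(m_n)$, which proves (12). ∎

## Appendix D. Lemmas

**Lemma 1.** *The kernels $K,L$ are decreasing, with $K(x)\le C\min(1,x^{-\alpha})$ and $L(x)\le C\min(1,x^{-2\alpha})$. Moreover:*

*(i) $\kappa*K=1-L$;*

*(ii) $K(x)=\int_x^\infty\kappa(y-x)L(y)\,dy$;*

*(iii) $\|K\|_{L^2}^2+\|L\|_{L^2}^2=1/\sin(\pi/(2\alpha))$;*

*(iv) $|w(x)-K(x)|\le Cx^{-\alpha-1}$ and $\int_0^\infty(w-K)=0$.*

*Proof.* The facts about $\Psi$ are classical (Darling, 1956; Kwaśnicki et al., 2013), and we include their short derivation.

On $\operatorname{Re}z>0$, $\log|\Psi|$ is the Poisson integral of $\frac12\log(1+|y|^{2\alpha})$. Hence $|\Psi(iy)|^2=1+|y|^{2\alpha}$ and $|\Psi(z)|\asymp(1+|z|)^\alpha$. The substitution $y\mapsto1/y$ gives $\Psi(z)=z^\alpha\Psi(1/z)$. By monotone convergence,
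$$\lim_{r\downarrow0}\frac{\log\Psi(r)}r=\frac1\pi\int_0^\infty\frac{\log(1+y^{2\alpha})}{y^2}dy=\frac1{\sin(\pi/(2\alpha))}.\tag{21}$$

The formula $\Psi(z)=(1+(-iz)^{2\alpha})/\Psi(-z)$ continues $\Psi$ to the upper left quadrant, and conjugation continues it to the lower left quadrant. As $\alpha<1$, the continuation has no zeros and obeys the same growth bound on $\mathbb C\setminus(-\infty,0]$. On the cut, $1/\Psi(-r+i0)=\Psi(r)/(1+r^{2\alpha}e^{i\pi\alpha})$. Cauchy's formula on a keyhole contour gives
$$\frac1{\Psi(z)}=\int_0^\infty\frac{r^{2\alpha}\nu(r)}{z+r}\,dr .$$
The Laplace transform of $L$ is therefore $(1-1/\Psi(z))/z$. Since $\nu(1/r)=r^{3\alpha}\nu(r)$, that of $K$ is $1/(z\Psi(1/z))=z^{\alpha-1}/\Psi(z)$. The transform of $\kappa$ is $z^{-\alpha}$, and (i) follows.

The bounds on $K$ and $L$ follow from $\nu(r)\le C(1+r)^{-3\alpha}$. Part (ii) follows by integrating each exponential in (5).

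By (ii) and (i), $\|K\|_{L^2}^2=\int(\kappa*K)L=\int(1-L)L$. So the sum in (iii) equals $\int L$, whose value is given by (21).

Finally, $w(x)=\nu(0)\int_0^\infty e^{-rx}r^{\alpha-1}dr$, and $|\nu(r)-\nu(0)|\le Cr$ because $2\alpha>1$. This gives the bound in (iv). The transform of $w-K$ is $z^{\alpha-1}(1-1/\Psi(z))$, which tends to zero as $z\downarrow0$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, for every $q\ge2$, all large $n$ and every deterministic $\phi$,*
$$\Big\|\int_0^{T-\ell}\phi\,(Y-V)\,ds\Big\|_q\le C_q\sqrt\delta\,\|\phi\|_{L^2}.$$

*Proof.* Assume $\|\phi\|_{L^2}=1$, and extend $\phi$ and $\kappa$ by zero. Block $j$ starts at $s_j=(j-1)\ell$. In this proof a bar denotes the block average, and $\phi_j$ is the integral of $\phi$ over block $j$. Then $\sum\phi_j^2\le\ell$ and $\sum|\phi_j|\le C$. Note that $\ell^\alpha$ is smaller than $\sqrt\delta$ by a power of $\delta$.

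*Step 1: discretization.* The deterministic part of $\int\phi(\bar V-V)$ is $O(\ell^\alpha)$, since $|\bar v_0-v_0|(s)\le C\ell(s+\ell)^{H-1}$. The random part is $\int\psi\,dZ$, where
$$|\psi(r)|\le\int|\phi(s)|\,\kappa_\ell(s-r)\,ds,\qquad \kappa_\ell(x)=\ell^{-1}\int_{-\ell}^\ell|\kappa(x+y)-\kappa(x)|\,dy .$$
Since $\|\kappa_\ell\|_{L^1}\le C\ell^\alpha$, Young's inequality gives $\|\psi\|_{L^2}\le C\ell^\alpha$. It remains to bound $\sum\phi_j(Y_j-\bar V_j)$.

*Step 2: drift and jumps.* Let $\Sigma^0_j$ be the analogue of $\widehat\Sigma_j$ for the untruncated increments of $X^0=\int\Sigma^{1/2}dW$. Call a quantity *negligible* if it is $O(\delta^m)$ for every $m$.

On an interval without jumps, truncation has negligible probability, and the drift changes the outer product by $O_{L^q}(\delta^{3/2})$. On an interval with a jump, the two outer products differ by at most $\delta k^{1/4}+\max_i|\Delta_iX^0|^2=O_{L^q}(\delta k^{1/4})$. Therefore
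$$\Big\|\sum_j|\phi_j|\,|\widehat\Sigma_j-\Sigma_j^0|\Big\|_q\le C\big(\sqrt\delta+\sqrt\ell\,k^{-3/4}\big)\le C\sqrt\delta.\tag{22}$$
The same bounds show that $\max_j|\widehat\Sigma_j-\Sigma^0_j|\le k^{-1/4}$ outside an event of negligible probability.

If $g$ is affine, the variables $g(\Sigma_j^0)-\bar V_j$ are martingale differences with $L^q$ norm at most $Ck^{-1/2}$. Burkholder's inequality bounds their weighted sum by $C\sqrt{\ell/k}=C\sqrt\delta$. This settles case (a).

*Step 3: bias correction in case (b).* We use a Neumann series, as in the iterated bootstrap (Hall and Martin, 1988). Write $x\lesssim y$ if $x\le C_\epsilon n^\epsilon y$ for every $\epsilon>0$. Let $\chi$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put
$$\rho=(\log n)^{2/3},\qquad r_0=\ell\lceil\delta^{1/4}/\ell\rceil,\qquad g_n(\Sigma)=\chi\Big(e^{-(\log n)^{3/4}}\big(|\Sigma|^2+|\Sigma^{-1}|^2\big)\Big)\,g(\Sigma),$$
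with $g_n=0$ off the positive definite matrices. Then $r_0^H\le C/k$, and $g_n$ and each of its derivatives are $\lesssim1$. For $|v|\le3\rho$ and large $n$, we have $e^{C|v|}\lesssim1$ and $g_n(S(v))=v$.

Take a two-sided copy of $(B,W)$. For an adapted process $\eta$ on $[0,\ell]$, let $\mathcal Y(\eta)$ be $g_n$ applied to the block statistic $\Sigma_1^0$ of $\int S(\eta)^{1/2}dW$. For $0\le r\le r_0$, let
$$N_r(s)=\int_{-r}^sG(s-t)\,d(B,W)(t),\qquad \mathcal T_rf(v)=Ef\big(\mathcal Y(v+N_r)\big).$$
For $|v|\le2\rho$ and every $m\ge0$,
$$\big\|\partial_v^m\{\mathcal Y(v+N_r)-v\}\big\|_q\lesssim k^{-1/2},\qquad \big\|\partial_v^m\{\mathcal Y(v+\eta+\eta')-\mathcal Y(v+\eta)\}\big\|_q\lesssim\sup_s\|\eta'(s)\|_2 .\tag{23}$$
Here $\eta,\eta'$ are any adapted Gaussian processes with bounded means and variances.

For the first bound, each derivative of the block statistic differs from that of $S(v)$ by a martingale average of size $\lesssim k^{-1/2}$ and a term of size $\lesssim r_0^H$. We then apply the chain rule. The second bound follows from the mean value theorem and the Burkholder–Davis–Gundy inequality. For unrestricted $v$, the same calculation bounds the derivatives of $\mathcal Y(v+N_r)$ by $\lesssim e^{C|v|}$ in $L^q$.

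Define $\mathcal Af=\chi(|v|^2/\rho^2)(\mathcal T_{r_0}f-f)$. By (23), $\|\mathcal Af\|_{C^m}\lesssim k^{-1/2}\|\partial f\|_{C^m}$. With $m_0=\lceil16/H\rceil$, set
$$f_n=\sum_{m=0}^{m_0-1}(-\mathcal A)^m\,\mathrm{id},\qquad Y_j=f_n\big(g_n(\widehat\Sigma_j)\big).\tag{24}$$
Then $\|f_n-\mathrm{id}\|_{C^m}\to0$ for each $m$. Put $\psi_r=\mathcal T_rf_n-\mathrm{id}$. On $|v|\le\rho$ we have $\psi_{r_0}=-(-\mathcal A)^{m_0}\mathrm{id}$, so $\psi_{r_0}$ and its derivatives are $\lesssim\delta^2$ there.

*Step 4: shorter conditioning lags.* Let $\epsilon_r=\ell(r+\ell)^{H-1}$. Decompose
$$N_{r_0}(s)=N_r(s)+N'+\eta'(s),\qquad N'=\int_{-r_0}^{-r}G(-t)\,d(B,W)(t).$$
The vector $N'$ is centred Gaussian, has size $O(1/k)$, and is independent of the increments after $-r$. The bounds on $G$ give $\sup_s\|\eta'(s)\|_2\le C\epsilon_r$. By (23), the function $E\psi_r(\cdot+N')$ and its derivatives are $\lesssim\epsilon_r$ on $|v|\le\rho$.

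Write $\|\cdot\|_{m,\rho'}$ for the $C^m$ norm on the ball of radius $\rho'$. The event $|N'|>1$ makes a negligible contribution, so for $\rho'\le\rho$,
$$\|\psi_r\|_{m,\rho'}\lesssim\epsilon_r+k^{-1}\|\psi_r\|_{m+1,\rho'+1}.$$
Iterating $m_0$ times gives $\sup_{|v|\le\rho/2}|\psi_r(v)|\lesssim\epsilon_r$.

Let $U_j=f_n(g_n(\Sigma_j^0))-\bar V_j$, and take $r\le\min(r_0,s_j)$. On block $j$ we can write $V=v^*+N_r+\eta'$, with $N_r$ shifted in time and
$$v^*=v_1(s_j)+\int_0^{s_j-r}G(s_j-t)\,d(B,W)(t),\qquad \sup_s\|\eta'(s)\|_2\le C\epsilon_r .$$
By (23), $E[U_j\mid\mathcal F_{s_j-r}]$ differs from $\psi_r(v^*)$ by $\lesssim\epsilon_r$ in $L^q$. Since $P(|v^*|>\rho/2)$ is negligible,
$$\big\|E[U_j\mid\mathcal F_{s_j-r}]\big\|_q\lesssim\epsilon_r.\tag{25}$$

*Step 5: summation.* Outside an event of negligible probability, $\sup|V|\le\rho$, and both $\Sigma^0_j$ and $\widehat\Sigma_j$ lie within $2k^{-1/4}$ of $\Sigma(s_j)$ for all $j$. On these balls $f_n\circ g_n$ has Lipschitz constant at most $Ce^{C\sup|V|}$, a variable with all moments. By (22) and Hölder's inequality, we may therefore replace $Y_j-\bar V_j$ by $U_j$. Comparing $U_j$ with $f_n(V(s_j))-V(s_j)$ also gives
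$$\|U_j-E[U_j\mid\mathcal F_{s_j}]\|_q\le Ck^{-1/2}.$$

Set $\mathcal F_t=\mathcal F_0$ for $t<0$ and write
$$U_j=\sum_{m=-1}^{r_0/\ell-1}\big\{E[U_j\mid\mathcal F_{s_j-m\ell}]-E[U_j\mid\mathcal F_{s_j-(m+1)\ell}]\big\}+E[U_j\mid\mathcal F_{s_j-r_0}].$$
For fixed $m$, the terms in braces are martingale differences in $j$. Their norms are at most $Ck^{-1/2}$ for $m=-1$, and $\lesssim\epsilon_{m\ell}$ for $m\ge0$ by (25). Since $\sum_{0\le m<r_0/\ell}\epsilon_{m\ell}\le Cr_0^H\le C/k$, Burkholder's inequality bounds their total contribution to $\sum\phi_jU_j$ by $C\sqrt{\ell/k}=C\sqrt\delta$.

The last terms contribute
$$\lesssim\sum_j|\phi_j|(\epsilon_{r_0}+\epsilon_{s_j})\le C(\delta^{5/8}+\ell^\alpha),$$
which is smaller than $\sqrt\delta$ by a power of $\delta$. ∎

**Lemma 3.** *Under Assumptions 1 and 2, $\sup_{t\le T-\ell}\|\widehat Z(t)-Z(t)\|_q\le C_q\sqrt h$. For large $n$, the pilots $\widehat V,\widehat\beta,\widehat Q,\widehat\Lambda$ are $\mathcal F_{T-\lambda}$-measurable. On $\Omega_0$, $\widehat V-V(T)=O_p(\lambda^H)$ and $(\widehat\beta,\widehat Q,\widehat\Lambda)\to(c(T)\Sigma(T)^{-1/2},Q,\Lambda)$ in probability.*

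*Proof.* By Lemma 1(i),
$$Z(t)-\widehat Z(t)=\int_0^tL\Big(\frac{t-s}h\Big)dZ(s)-\delta^{-1/2}\int_0^tK\Big(\frac{t-s}h\Big)(Y-V)(s)\,ds .$$
Both terms are $O(\sqrt h)$ in $L^q$, the second by Lemma 2. Measurability holds because $\ell\le\lambda$.

With probability tending to one, the pilot windows contain no jump and no truncated return. The argument of $g$ in $\widehat V$ then differs from $\Sigma(T)$ by $O_p(\sqrt{\delta/\lambda}+\lambda^H)=O_p(\lambda^H)$ on $\Omega_0$.

The increments used in $\widehat\Upsilon$ have size $h^{1/4}$, so replacing $\widehat Z$ by $Z$ changes $\widehat\Upsilon$ by $O_p(h^{1/4})$. The martingale law of large numbers gives $\widehat\Upsilon_{ZZ}\to aa^\top+cc^\top$, $\widehat\Upsilon_{ZX}\to c\Sigma^{1/2}$ and $\widehat\Upsilon_{XX}\to\Sigma$, all evaluated at $T$. The stated limits follow. ∎

The last lemma is a form of a result of Kabanov et al. (1986).

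**Lemma 4.** *Let $P,P^*$ be laws of $(z_0,z_1,\dots,z_m)$ with the same law of $z_0$. Let $\mathfrak h_i$ be the Hellinger distance between their conditional laws of $z_i$ given the earlier coordinates. For $0<\epsilon<1$,*
$$\sup_O|P(O)-P^*(O)|\le\sqrt\epsilon+P\Big(\sum_i\mathfrak h_i^2>\epsilon\Big).$$

*Proof.* Let $\iota$ be the last index at which the partial sum of the $\mathfrak h_i^2$ is at most $\epsilon$. It is a stopping time, because $\mathfrak h_i$ is predictable. If $p_i,p_i^*$ are the conditional densities, then
$$\prod_{i\le\iota}\frac{(p_i^*/p_i)^{1/2}}{1-\mathfrak h_i^2/2}$$
has $P$-mean one. The product of the denominators is at least $1-\epsilon/2$. So the laws of the stopped sequence have Hellinger distance, and hence total variation distance, at most $\sqrt\epsilon$. Apply this to $O\cap\{\iota=m\}$ to bound $P(O)-P^*(O)$, and take complements for the other sign. ∎
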